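# Sequential Minimally Informative Likelihoods: Posterior Normality and the Cost of Greedy Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimally informative likelihood minimizes the mutual information between a parameter and a datum subject to a bound on the Bayes risk. Yuan (1997) proposed using it sequentially, with each posterior as the next prior, and left the behavior of this procedure open. In information theory the same procedure is greedy successive refinement. We analyze it for every nondecreasing deterministic sequence of Lagrange multipliers, under the joint law that it defines.

For squared error and any prior on $\mathbb R^d$ with a finite second moment, the accumulated information exceeds the rate distortion function by less than $0.61$ bit per dimension, whatever the number of stages. When the multipliers tend to infinity, the posterior is asymptotically normal in total variation if and only if the prior has a density. If the prior also has finite entropy, the convergence holds in relative entropy and the excess information tends to zero.

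We also treat smooth, coercive, locally quadratic losses with compactly supported priors. Posterior normality then holds for lower semicontinuous prior densities, and the excess information vanishes when the prior has finite Fisher information.

## Basic Notations and Definitions

We write $X^n=(X_1,\dots,X_n)$. Logarithms are natural. Relative entropy is $D(\cdot\|\cdot)$, differential entropy is $h$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The $N(0,vI)$ density on $\mathbb R^d$ is $\varphi_v$. A distribution and its density share a symbol. The Fisher information is $J(w)=4\int|\nabla\sqrt w|^2$, which is infinite unless $\sqrt w\in H^1(\mathbb R^d)$.

# 1 Introduction

## 1.1 The Sequential MIL Problem

Let $\Theta\in\mathbb R^d$ have prior $w$, and let $L(x,\theta)\ge0$ be a loss. The minimally informative likelihood (MIL) of Yuan (1997) is the conditional law of $X$ given $\Theta$ that attains the rate distortion function
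$$R(l)=\inf\{I(\Theta;X):EL(X,\Theta)\le l\}.$$

This gives a model for one datum. For a sequence, Section 6.2 of that thesis suggests computing the MIL, updating the prior, computing the MIL of the posterior, and so on. No conjecture is offered there about the outcome.

Two questions arise. First, each datum is minimally informative given the past, but is the whole sequence minimally informative? A stage takes no account of later ones, so wasted information could accumulate without bound. Second, what inferences result? Each likelihood is defined implicitly by the previous posterior, so the usual theorems on posterior normality do not apply.

We answer both questions for squared error and for a class of smooth losses.

## 1.2 Formulation of the Problem

Fix numbers $0<\lambda_1\le\lambda_2\le\cdots$ and put $v_n=1/\lambda_n$. We say that $X_1,X_2,\ldots\in\mathbb R^d$ follow a **sequential MIL** if, for each $n$, the conditional law of $X_n$ given $(\Theta,X^{n-1})$ minimizes
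$$I(\Theta;X_n\mid X^{n-1})+\lambda_nEL(X_n,\Theta).\tag{1.2.1}$$
Any minimizer may be used. For squared error, Section 4 shows that prescribing decreasing risk bounds leads to such a sequence.

Let $w_n$ be the posterior given $X^n$, with $w_0=w$, and put
$$l_n=EL(X_n,\Theta),\qquad r_n=2l_n.$$
The **excess information** is $I(\Theta;X^n)-R(l_n)$. It is nonnegative, since $I(\Theta;X^n)\ge I(\Theta;X_n)$.

We work under one of two conditions.

**(Q)** $L(x,\theta)=\frac12|x-\theta|^2$, and $w$ has a finite second moment.

**(S)** The prior $w$ has compact support. The loss is $C^3$ and vanishes exactly when $x=\theta$. The matrix $V(\theta)=\nabla_x^2L(\theta,\theta)$ is positive definite for all $\theta$. As $|x|\to\infty$, $L(x,\theta)\to\infty$ uniformly over the support of $w$.

In both cases (1.2.1) has a minimizer, because minimizing sequences are tight and both terms are weakly lower semicontinuous.

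The normal approximation and its mean error are
$$\gamma_n=N\big(X_n,(\lambda_nV(X_n))^{-1}\big),\qquad K_n=E\,D(w_n\|\gamma_n),$$
where $V=I$ under (Q).

## 1.3 A Closed Form Example

Assume (Q), and let $w=N(\mu,\sigma^2I)$ with $\sigma^2>v_1$. Example 1.4.3 of Yuan (1997) gives $w_1=N(X_1,v_1I)$. By induction $w_n=\gamma_n$, and the excess information is zero at every stage.

Other priors behave quite differently at each finite stage. For a bounded prior on the line, an MIL has only finitely many possible outcomes (see Rose, 1994). We will show that every prior with finite entropy and variance nevertheless approaches the behavior of this example as $\lambda_n\to\infty$.

# 2 Information Theory and Other Background

## 2.1 Successive Refinement

The excess information is the *rate loss* of a code that describes a source in stages (Equitz and Cover, 1991; Rimoldi, 1994). It cannot always be zero, even for squared error (Chow and Berger, 1997).

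Lastras and Berger (2001) showed that Gaussian test channels keep the loss within $1/2$ bit at every stage. Those channels are not in general optimal at any stage. For two stages with the first one optimal, they proved a bound of one bit. Feng and Effros (2003) lowered this to $0.7250$ bit and gave versions for more stages. Iterating the two-stage argument adds a constant at each stage. We know of no earlier bound independent of $n$ when every stage is greedy. Østergaard, Erez and Zamir (2020) study many small refinements, for special sources or with Gaussian test channels.

For a single stage, the behavior of $R(l)$ as $l\to0$ is known for squared error (Linder and Zamir, 1994; Koch, 2016) and for locally quadratic losses (Linder and Zamir, 1999). Those results concern one large step from a fixed prior. Here the prior changes at every stage and $\lambda_n/\lambda_{n-1}$ may tend to one, as it does for $\lambda_n=n$. No individual step need be a high resolution problem.

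## 2.2 The Optimality Conditions

Let $m_n$ be the conditional law of $X_n$ given $X^{n-1}$, and put
$$Z_n(\theta)=\int e^{-\lambda_nL(x,\theta)}m_n(dx).$$
The following is the conditional form of a classical result (Blahut, 1972; Csiszár, 1974).

**Proposition 2.2.1.** *Assume (Q) or (S). The law of $X_n$ given $\Theta=\theta$ and $X^{n-1}$ is*
$$p_n(dx\mid\theta)=e^{-\lambda_nL(x,\theta)}m_n(dx)/Z_n(\theta).\tag{2.2.1}$$
*Almost surely, for all $x$,*
$$\int\frac{e^{-\lambda_nL(x,\theta)}}{Z_n(\theta)}\,w_{n-1}(d\theta)\le1,\tag{2.2.2}$$
$$\int e^{\lambda_n[L(X_n,\theta)-L(x,\theta)]}\,w_n(d\theta)\le1.\tag{2.2.3}$$

**Proof:** For a law $m$ depending on $X^{n-1}$, define $Z_m$ and $p_m$ as above. Every kernel $p$ satisfies
$$E\,D(p\|m)+\lambda_nEL=-E\log Z_m(\Theta)+E\,D(p\|p_m).$$
The left side is at least (1.2.1), with equality when $m$ is the marginal of $p$. Hence a minimizer has the form (2.2.1), and $m_n$ minimizes $-E\log Z_m(\Theta)$.

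On an arbitrary event determined by $X^{n-1}$, replace $m_n$ by $(1-\epsilon)m_n+\epsilon\delta_x$. Let $\epsilon\downarrow0$. Fatou's lemma gives (2.2.2) almost surely for all rational $x$, and a second application gives it for all $x$. Bayes' rule gives $w_n=e^{-\lambda_nL(X_n,\cdot)}w_{n-1}/Z_n$, which turns (2.2.2) into (2.2.3). □

Under (Q), taking $x=X_n+v_na$ in (2.2.3) gives
$$\int e^{a\cdot(\theta-X_n)}w_n(d\theta)\le e^{v_n|a|^2/2},\qquad a\in\mathbb R^d.$$
Thus $X_n$ is the posterior mean, and $r_n=E|\Theta-X_n|^2\le dv_n$.

Recall the Donsker–Varadhan inequality $D(\nu\|\pi)\ge\int g\,d\nu-\log\int e^g\,d\pi$. As in Bobkov and Götze (1999), it shows that every $\nu$ with a finite mean satisfies
$$D(\nu\|w_n)\ge\frac{\lambda_n}2\Big|\int\theta\,\nu(d\theta)-X_n\Big|^2.\tag{2.2.4}$$

## 2.3 Other Background

We use the following facts for laws with finite second moments. For (a) and (b) see Dembo, Cover and Thomas (1991) and Barron (1986). Throughout, $N$ is a standard normal vector independent of everything else.

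**(a)** The Shannon–Stam inequality is $h(\sqrt\alpha\,U+\sqrt{1-\alpha}\,N)\ge\alpha h(U)+(1-\alpha)h(N)$. Equivalently,
$$D\big(\nu*\varphi_u\,\|\,\varphi_{v+u}(\cdot-x)\big)\le\frac v{v+u}\,D\big(\nu\,\|\,\varphi_v(\cdot-x)\big).$$

**(b)** If $h(w)$ is finite, then $h(w*\varphi_u)\downarrow h(w)$ as $u\downarrow0$. If $J(w)<\infty$, then $h(w)$ is finite and $h(w*\varphi_u)-h(w)\le uJ(w)/2$.

**(c)** For $Y_s=\Theta+N/\sqrt s$ (Guo, Shamai and Verdú, 2005),
$$I(\Theta;Y_s)=\frac12\int_0^sE\big|\Theta-E[\Theta\mid Y_t]\big|^2\,dt.$$

**(d)** If $\gamma$ is a normal density with covariance at most $vI$, then $D(\nu\|\gamma)\le\frac v2\int|\nabla\log(\nu/\gamma)|^2d\nu$ (Gross, 1975).

**(e)** Under (Q), the Shannon lower bound is $R(l)\ge h(w)-\frac d2\log(4\pi el/d)$.

# 3 Main Results on the Sequential MIL

## 3.1 A Bound on the Information at Fine Scales

Our results for squared error rest on one inequality. It limits what the whole history can add to a noisy observation of $\Theta$, and it involves only the last multiplier and the last risk.

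**Theorem 3.1.1.** *Assume (Q). Let $u>0$ and $Y=\Theta+\sqrt u\,N$. For all $n$,*
$$I(\Theta;X^n\mid Y)\le b_n:=\frac d2\log\Big(1+\frac u{v_n}\Big)+\frac{u\,(d-\lambda_nr_n)}{2(v_n+u)}.\tag{3.1.1}$$

**Proof:** Since $E|Y-X_k|^2=r_k+du$, we have
$$b_k=E\log\frac{\varphi_{v_k}(\Theta-X_k)}{\varphi_{v_k+u}(Y-X_k)}.\tag{3.1.2}$$
Put $b_0=0$. By the chain rule it suffices to prove
$$I(\Theta;X_k\mid Y,X^{k-1})\le b_k-b_{k-1}.\tag{3.1.3}$$
Fix $k$, and write $v=v_k$, $f=m_k*\varphi_v$ and $f_u=m_k*\varphi_{v+u}$.

**Step 1:** By (2.2.1), $p_k(dx\mid\theta)=\varphi_v(\theta-x)m_k(dx)/f(\theta)$. Define
$$q(dx\mid y)=\varphi_{v+u}(y-x)\,m_k(dx)/f_u(y).$$
Among kernels depending on $(Y,X^{k-1})$, the true conditional law of $X_k$ minimizes the mean divergence from $p_k(\cdot\mid\Theta)$. Therefore
$$I(\Theta;X_k\mid Y,X^{k-1})\le E\,D\big(p_k(\cdot\mid\Theta)\,\|\,q(\cdot\mid Y)\big)=b_k+E\log\frac{f_u(Y)}{f(\Theta)}.\tag{3.1.4}$$
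Here $\log f(\Theta)$ and $\log f_u(Y)$ are integrable. They are bounded above, and Jensen's inequality bounds them below by integrable quadratics.

**Step 2:** Let $v'\ge v$, and let $\mu$ be a square integrable function of $X^{k-1}$. We show that
$$E\log\frac{f_u(Y)}{f(\Theta)}\le-E\log\frac{\varphi_{v'}(\Theta-\mu)}{\varphi_{v'+u}(Y-\mu)}.\tag{3.1.5}$$
Put
$$W=\frac{f_u(Y)\,\varphi_{v'}(\Theta-\mu)}{f(\Theta)\,\varphi_{v'+u}(Y-\mu)}.$$
By Jensen's inequality it is enough to show $EW\le1$. We have $E[W\mid X^{k-1}]=\int(\tilde f/f)\,dw_{k-1}$, where
$$\tilde f(\theta)=\int f_u(y)\,\frac{\varphi_u(y-\theta)\,\varphi_{v'}(\theta-\mu)}{\varphi_{v'+u}(y-\mu)}\,dy.$$

Let $\alpha=v'/(v'+u)$. As a function of $\theta$, the last fraction is the $N(\mu+\alpha(y-\mu),\alpha uI)$ density. So $\tilde f$ is a location mixture of normal densities with variance
$$\alpha^2(v+u)+\alpha u=v'-\alpha^2(v'-v)\ge v.$$
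It follows that $\tilde f=\tilde m*\varphi_v$ for some probability measure $\tilde m$.

Condition (2.2.2) says that $\int\varphi_v(\theta-x)f(\theta)^{-1}w_{k-1}(d\theta)\le1$ for every $x$. Integrating against $\tilde m(dx)$ gives $E[W\mid X^{k-1}]\le1$.

**Step 3:** For $k\ge2$, take $v'=v_{k-1}$ and $\mu=X_{k-1}$. The right side of (3.1.5) is then $-b_{k-1}$. For $k=1$, take $\mu=0$ and let $v'\to\infty$. The right side then tends to zero. With (3.1.4), this proves (3.1.3). □

**Comment:** In the example of Section 1.3, the two sides of (3.1.1) differ by $\frac d2\log(1+u/\sigma^2)$. The inequality is therefore sharp as $\sigma\to\infty$.

## 3.2 Small Sample Properties

The next bound holds at every stage, and the prior may be discrete or singular. The comparison with a Gaussian channel follows Zamir (1996) and Lastras and Berger (2001). Theorem 3.1.1 is what removes the dependence on $n$.

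**Theorem 3.2.1.** *Assume (Q). For every nondecreasing sequence of multipliers and every $n$,*
$$I(\Theta;X^n)\le R(l_n)+0.42\,d.$$
*In particular, the excess information is less than $0.61$ bit per dimension.*

**Proof:** Let $Y_s=\Theta+N/\sqrt s$ and $G(s)=I(\Theta;Y_s\mid X^n)$. The chain rule gives
$$I(\Theta;X^n)=I(\Theta;Y_s)+I(\Theta;X^n\mid Y_s)-G(s).\tag{3.2.1}$$

**Step 1:** Let $X$ satisfy $E|X-\Theta|^2\le r_n$, with $(\Theta,X)$ independent of $N$. The maximum entropy property of the normal law gives
$$I(\Theta;Y_s)\le I(\Theta;X)+I(\Theta;Y_s\mid X)\le I(\Theta;X)+\frac d2\log(1+sr_n/d).$$
Taking the infimum over $X$,
$$I(\Theta;Y_s)\le R(l_n)+\frac d2\log(1+sr_n/d).\tag{3.2.2}$$

**Step 2:** Let $M_s=E[\Theta\mid Y_s,X^n]$. By (c), applied given $X^n$, the function $G$ is absolutely continuous, $G(0)=0$, and $2G'(s)=E|\Theta-M_s|^2$ almost everywhere.

Apply (2.2.4) to the law of $\Theta$ given $(Y_s,X^n)$. This gives
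$$G(s)\ge\frac{\lambda_n}2E|M_s-X_n|^2=\frac{\lambda_n}2\big(r_n-2G'(s)\big).$$
Hence $(e^{s/\lambda_n}G)'\ge\frac12r_ne^{s/\lambda_n}$, and
$$G(s)\ge\frac{\lambda_nr_n}2\big(1-e^{-s/\lambda_n}\big).\tag{3.2.3}$$

**Step 3:** For $T>0$, put $s=T\lambda_n$, $t=\lambda_nr_n/d$ and $\beta=(1+T)^{-1}+1-e^{-T}$. Substituting (3.1.1), (3.2.2) and (3.2.3) into (3.2.1), we get
$$\frac2d\big[I(\Theta;X^n)-R(l_n)\big]\le\log(1+Tt)-\beta t+\log\Big(1+\frac1T\Big)+\frac1{1+T}.$$
Use $\log y\le y-1$ with $y=\beta(1+Tt)/T$. The right side is then at most
$$\log\frac{1+T}\beta+\frac\beta T-\frac T{1+T}.$$
At $T=5/2$ we have $\beta=1.2036\ldots$, and this expression is $0.8345\ldots<0.84$. □

## 3.3 Large Sample Properties

We first record a way to pass from well behaved priors to general ones. Let $w'$ be a density with $pw'\le w$, where $0<p\le1$. Let $P'$ be the joint law obtained from the prior $w'$ and the *same* kernels (2.2.1). Primes will mark quantities computed under $P'$.

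If $P$ is the original joint law, then $pP'\le P$. The posterior $w_n$ is a mixture that gives $w_n'$ the weight $p\,(dP'/dP)(X^n)$. Pinsker's and Jensen's inequalities therefore give
$$E\|w_n-\gamma_n\|\le1-p+pE'\|w_n'-\gamma_n\|\le1-p+(K_n'/2)^{1/2}.\tag{3.3.1}$$

**Theorem 3.3.1.** *Assume (Q).*

*(i) If $h(w)$ is finite, then $D(w_n\|\gamma_n)$ is a supermartingale, and for all $n$ and $u>0$,*
$$I(\Theta;X^n)-R(l_n)\le K_n\le\Big(1+\frac{v_n}u\Big)\big[h(w*\varphi_u)-h(w)\big].\tag{3.3.2}$$
*In particular $K_n\le J(w)/(2\lambda_n)$. If also $\lambda_n\to\infty$, then $D(w_n\|\gamma_n)\to0$ almost surely and in mean, and the excess information tends to zero.*

*(ii) Let $\lambda_n\to\infty$. Then $E\|w_n-\gamma_n\|\to0$ if and only if $w$ has a density.*

*(iii) Let $\lambda_n\to\infty$, and let $w$ have a density. For every Borel set $A$,*
$$\int\Big|P\big(\sqrt{\lambda_n}\,(\theta-X_n)\in A\mid\Theta=\theta\big)-P(N\in A)\Big|\,w(\theta)\,d\theta\to0.$$

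**Proof:** (i) **Step 1:** Let $Y=\Theta+\sqrt u\,N$, and put
$$K_n^u=E\,D\big(w_n*\varphi_u\,\|\,\varphi_{v_n+u}(\cdot-X_n)\big).$$
Since $h(w)$ and $I(\Theta;X^n)$ are finite, so are all the terms in
$$K_n=-h(\Theta\mid X^n)-E\log\varphi_{v_n}(\Theta-X_n),$$
$$K_n^u=-h(Y\mid X^n)-E\log\varphi_{v_n+u}(Y-X_n).$$
Also $I(\Theta;X^n\mid Y)=I(\Theta;X^n)-I(Y;X^n)$. Subtracting and using (3.1.2),
$$K_n-K_n^u=h(Y)-h(\Theta)+I(\Theta;X^n\mid Y)-b_n.$$
By (a), $K_n^u\le v_nK_n/(v_n+u)$. Hence
$$K_n\le\Big(1+\frac{v_n}u\Big)\big[h(w*\varphi_u)-h(w)+I(\Theta;X^n\mid Y)-b_n\big].\tag{3.3.3}$$
The derivation of (3.3.3) did not use the optimality of the kernels.

Theorem 3.1.1 now gives the second inequality in (3.3.2). By (b), letting $u\downarrow0$ gives $K_n\le J(w)/(2\lambda_n)$. Taking $u=v_n$ shows that $K_n\to0$ when $\lambda_n\to\infty$.

**Step 2:** Put $t_n=\lambda_nr_n/d$. The formula for $K_n$ can be written as
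$$I(\Theta;X^n)=h(w)-\frac d2\log\frac{2\pi er_n}d+K_n-\frac d2(t_n-1-\log t_n).$$
By (e),
$$I(\Theta;X^n)-R(l_n)+\frac d2(t_n-1-\log t_n)\le K_n.\tag{3.3.4}$$
This gives the first inequality in (3.3.2).

**Step 3:** Let $n\ge2$ and $f=m_n*\varphi_{v_n}$. Bayes' rule gives $w_n/\gamma_n=w_{n-1}/f$. So
$$E\big[D(w_n\|\gamma_n)\mid X^{n-1}\big]=D(w_{n-1}\|\gamma_{n-1})+\int\log\frac{\gamma_{n-1}}f\,dw_{n-1}.$$
Since $v_{n-1}\ge v_n$, the density $\gamma_{n-1}$ is a mixture of translates of $\varphi_{v_n}$. By (2.2.2) and Jensen's inequality, the last integral is at most zero.

Thus $D(w_n\|\gamma_n)$ is a nonnegative supermartingale. When its mean tends to zero, it tends to zero almost surely.

(ii) If $w(A)>0$ for a Lebesgue null set $A$, then $E\|w_n-\gamma_n\|\ge Ew_n(A)=w(A)$ for all $n$.

Conversely, let $w$ have a density. Put $A=\{w\le M\}$ with $M$ large, $p=w(A)$ and $w'=w1_A/p$. Then $h(w')$ is finite, and $P'=P(\cdot\mid\Theta\in A)$.

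Take $u=v_n$ and put $c_d=\frac d2\log2+\frac d4$, so that $b_n=c_d-\lambda_nr_n/4$. Theorem 3.1.1 then reads
$$I(\Theta;X^n\mid Y)+\lambda_nr_n/4\le c_d.$$
Because $1_A(\Theta)$ is a function of $\Theta$,
$$I(\Theta;X^n\mid Y)\ge I\big(\Theta;X^n\mid Y,1_A(\Theta)\big)\ge p\,I'(\Theta;X^n\mid Y).$$
Also $r_n\ge pr_n'$. Therefore $I'(\Theta;X^n\mid Y)-b_n'\le c_d(1/p-1)$.

Applying (3.3.3) under $P'$ gives $\limsup K_n'\le2c_d(1/p-1)$. Now use (3.3.1) and let $M\to\infty$.

(iii) Let $\nu_n$ be the law of $X_n$. For $g\in L^1$, write $g_{[n]}(z)=\lambda_n^{d/2}g(\sqrt{\lambda_n}\,z)$. Put $\psi=\varphi_11_A$, and let $a_n(\theta)$ be the conditional probability in the statement. By (ii),
$$\|a_nw-\nu_n*\psi_{[n]}\|_1\to0,\qquad\|w-\nu_n*\varphi_{v_n}\|_1\to0.$$

The Fourier transform of $\varphi_1$ has no zeros, so by Wiener's theorem its translates span a dense subspace of $L^1$. Choose a finite sum $g=\sum c_j\varphi_1(\cdot-z_j)$ with $\|g-\psi\|_1<\epsilon$. Continuity of translation in $L^1$ gives $\nu_n*g_{[n]}\to(\int g)\,w$ in $L^1$. Thus $\limsup\|a_nw-(\int\psi)w\|_1\le2\epsilon$. □

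**Comment:** Part (iii) says that, within the model, the normal credible sets have asymptotically correct frequentist coverage outside a set of parameters of vanishing prior probability.

## 3.4 General Smooth Losses

The exact calculation of Section 3.1 is not available for other losses. We instead show that the sequential likelihood has almost the least Fisher information compatible with its risk, and that this forces a normal posterior. The use of Fisher information to obtain convergence in relative entropy follows Barron (1986).

**Theorem 3.4.1.** *Assume (S), and let $\lambda_n\to\infty$.*

*(i) If $w$ has a lower semicontinuous density, then $E\|w_n-\gamma_n\|\to0$.*

*(ii) If $J(w)<\infty$, then $K_n$ and $I(\Theta;X^n)-R(l_n)$ are both $O(\lambda_n^{-1/2})$, and*
$$I(\Theta;X^n)=\frac d2\log\frac{\lambda_n}{2\pi e}+\int w(\theta)\log\frac{\sqrt{\det V(\theta)}}{w(\theta)}\,d\theta+o(1).\tag{3.4.1}$$
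*The implied constants may depend on $L$, $w$ and the sequence of multipliers.*

**Proof:** Let $F_k(x)=\int L(x,\theta)w_k(d\theta)$. By (2.2.3) and Jensen's inequality, $X_k$ minimizes $F_k$ over $\mathbb R^d$. Hence
$$E[\nabla_xL(X_k,\Theta)\mid X^k]=0.\tag{3.4.2}$$
By coercivity, the support of $w$ and all the $X_k$ lie in a closed ball $B$ that depends only on $L$ and that support.

Write $|z|_\theta^2=z^TV(\theta)z$ and $|z|_*^2=z^TV(\Theta)^{-1}z$. Both gradients of $L$ vanish on the diagonal. With $z=\theta-x$, Taylor's theorem gives, uniformly on bounded sets,
$$\begin{gathered}
2L=|z|_\theta^2+O(|z|^3),\qquad V(x)=V(\theta)+O(|z|),\\
\nabla_\theta L=V(\theta)z+O(|z|^2),\qquad\nabla_xL=-V(\theta)z+O(|z|^2),\\
\nabla_x^2L=V(\theta)+O(|z|),\qquad\nabla_x\nabla_\theta L=-V(\theta)+O(|z|).
\end{gathered}\tag{3.4.3}$$
By compactness, $L\ge c|z|^2$ on $B\times B$ for some $c>0$.

**Step 1:** We show that, for $1\le j\le4$,
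$$E\big[|\Theta-X_k|^j\mid X^k\big]\le C\lambda_k^{-j/2},\qquad\lambda_kr_k\le d+C\lambda_k^{-1/2},\tag{3.4.4}$$
where $C$ depends only on $L$ and $B$.

The first bound is trivial if $\lambda_k<1$. Otherwise, integrate (2.2.3) in $x$ against $N(X_k,(c\lambda_k)^{-1}I)$, and keep only the region $|x-\theta|\le\lambda_k^{-1/2}$. In that region $\lambda_kL(x,\theta)\le C$ and
$$|x-X_k|^2\le\tfrac32|\theta-X_k|^2+3/\lambda_k.$$
We obtain $\int e^{c\lambda_k|\theta-X_k|^2/4}w_k(d\theta)\le C$, which gives the first bound.

The left side of (2.2.3) is largest at $x=X_k$. Its Hessian there is negative semidefinite, so
$$\lambda_kE[\nabla_xL\,\nabla_xL^T\mid X^k]\preceq E[\nabla_x^2L\mid X^k],$$
with derivatives evaluated at $(X_k,\Theta)$. Take the trace against $V(X_k)^{-1}$. The second bound follows from (3.4.3) and the first.

**Step 2:** Put $\delta_k=X_k-X_{k-1}$ and
$$e_k=E\big[(\lambda_k^{-1/2}+|\delta_k|)\,|\delta_k|^2\big].$$
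Expanding $F_k$ about its minimizer gives
$$r_{k-1}-r_k=2E[F_k(X_{k-1})-F_k(X_k)]=E|\delta_k|_\Theta^2+O(e_k).\tag{3.4.5}$$
We show that, for some $k_0$,
$$\sum_{k=k_0+1}^n\lambda_{k-1}^2e_k=O(\lambda_n^{1/2}).\tag{3.4.6}$$

By (3.4.4), $F_k$ and its Hessian are within $O(\lambda_k^{-1/2})$ of $L(\cdot,X_k)$ and its Hessian on $B$. Use the Hessian near $X_k$ and the function values elsewhere. This gives $c'>0$ and $k_0$ such that
$$F_k(x)-F_k(X_k)\ge c'|x-X_k|^2,\qquad x\in B,\ k\ge k_0.$$
The first equality in (3.4.5) then gives, for $j\ge k_0$,
$$\sum_{k>j}E|\delta_k|^2\le Cr_j\le C/\lambda_j.$$

Let $\mu_k=E[\Theta\mid X^k]$. By (3.4.4), $|\delta_k|\le|\mu_k-\mu_{k-1}|+C\lambda_{k-1}^{-1/2}$. Considering which of the two terms is larger, we find
$$|\delta_k|^3\le2C\lambda_{k-1}^{-1/2}|\delta_k|^2+8|\mu_k-\mu_{k-1}|^3.$$
The square function inequality for martingales (Burkholder, 1973) gives
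$$\sum_{k>j}E|\mu_k-\mu_{k-1}|^3\le E\Big(\sum_{k>j}|\mu_k-\mu_{k-1}|^2\Big)^{3/2}\le CE|\Theta-\mu_j|^3\le C\lambda_j^{-3/2}.$$
Hence $\sum_{k>j}e_k\le C\lambda_j^{-3/2}$ for $j\ge k_0$.

Put $\Delta_k=\lambda_k-\lambda_{k-1}$. Then $\lambda_k^2-\lambda_{k-1}^2\le2\lambda_k\Delta_k$, and
$$\sum_{k=2}^n\Delta_k\lambda_k^{-1/2}\le2\lambda_n^{1/2}.\tag{3.4.7}$$
Summation by parts now gives (3.4.6).

**Step 3:** The likelihood is
$$\ell_n(\theta)=\prod_{k\le n}e^{-\lambda_kL(X_k,\theta)}/Z_k(\theta).$$
It is positive and continuously differentiable. Let $S_n=\nabla\log\ell_n(\Theta)$. We show that
$$E\big[|S_n|_*^2+\lambda_n^2|\Theta-X_n|_\Theta^2\big]\le2d\lambda_n+O(\lambda_n^{1/2}).\tag{3.4.8}$$

Put $\xi_k=\nabla_\theta L(X_k,\Theta)$. By (2.2.1), $S_n=\sum_{k\le n}s_k$, where
$$s_k=-\lambda_k\big(\xi_k-E[\xi_k\mid\Theta,X^{k-1}]\big).$$
These are martingale differences given $\Theta$. So $E[S_n\mid\Theta]=0$ and $E|S_n|_*^2=\sum_{k\le n}E|s_k|_*^2$.

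The conditional mean minimizes quadratic error, and $\xi_{k-1}$ is a function of $(\Theta,X^{k-1})$. Therefore
$$E|s_k|_*^2\le E|\lambda_k\xi_k-\lambda_{k-1}\xi_{k-1}|_*^2=E\big|\Delta_k\xi_k+\lambda_{k-1}(\xi_k-\xi_{k-1})\big|_*^2.$$
By (3.4.3),
$$\xi_k-\xi_{k-1}=-V(\Theta)\delta_k+O\big((|\Theta-X_k|+|\delta_k|)\,|\delta_k|\big).$$
Together with (3.4.4) and (3.4.5), this gives
$$E|\xi_k|_*^2=r_k+O(\lambda_k^{-3/2}),\qquad E|\xi_k-\xi_{k-1}|_*^2=r_{k-1}-r_k+O(e_k).$$

The cross term is
$$\xi_k^TV(\Theta)^{-1}(\xi_k-\xi_{k-1})=\nabla_xL(X_k,\Theta)\cdot\delta_k+O\big(|\Theta-X_k|^2|\delta_k|+|\Theta-X_k|\,|\delta_k|^2\big).$$
Its leading part has mean zero by (3.4.2). Since $E|\delta_k|^2\le C/\lambda_{k-1}$, the remainder has mean $O(\lambda_k^{-1/2}\lambda_{k-1}^{-1})$. Collecting the three terms,
$$E|s_k|_*^2\le\Delta_k^2r_k+\lambda_{k-1}^2(r_{k-1}-r_k)+O\big(\Delta_k\lambda_k^{-1/2}+\lambda_{k-1}^2e_k\big).$$

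The first two terms on the right sum to
$$\lambda_{k-1}^2r_{k-1}-\lambda_k^2r_k+2\Delta_k\lambda_kr_k.$$
Sum over $k_0<k\le n$, using (3.4.4), (3.4.6) and (3.4.7). The stages $k\le k_0$ contribute a constant. We obtain
$$E|S_n|_*^2+\lambda_n^2r_n\le2d\lambda_n+O(\lambda_n^{1/2}).$$
Since $r_n=E|\Theta-X_n|_\Theta^2+O(\lambda_n^{-3/2})$, this proves (3.4.8).

**Step 4:** Let $pw'\le w$ with $J(w')<\infty$. Then $w_n'\propto\ell_nw'$, so
$$\nabla\log w_n'(\Theta)=\nabla\log w'(\Theta)+S_n.$$
The two summands are orthogonal, because $E'[S_n\mid\Theta]=0$. The density $w_n'$ belongs to $W^{1,1}$ and has compact support. Integration by parts therefore gives
$$E'[\nabla\log w_n'(\Theta)\cdot(\Theta-X_n)]=-d.$$
Using $pP'\le P$ and (3.4.8), we find
$$\begin{aligned}
&E'\big|\nabla\log w_n'(\Theta)+\lambda_nV(\Theta)(\Theta-X_n)\big|_*^2\\
&\qquad=E'|\nabla\log w'(\Theta)|_*^2+E'\big[|S_n|_*^2+\lambda_n^2|\Theta-X_n|_\Theta^2\big]-2d\lambda_n\\
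&\qquad\le CJ(w')+2d\lambda_n(1/p-1)+O(\lambda_n^{1/2}).
\end{aligned}$$

If $V(\Theta)$ is replaced by $V(X_n)$, the vector in the first line becomes $\nabla\log(w_n'/\gamma_n)(\Theta)$. The change has mean square at most $C\lambda_n^2E'|\Theta-X_n|^4\le C/p$. The norm $|\cdot|_*$ is uniformly equivalent to the Euclidean norm, so (d) gives
$$K_n'\le C(1/p-1)+O(\lambda_n^{-1/2}).\tag{3.4.9}$$
The constant $C$ here does not depend on $w'$ or $p$.

**Step 5:** Suppose $w$ is lower semicontinuous. Then there are smooth, compactly supported functions $g$ with $0\le g\le\sqrt w$ and $p=\int g^2$ arbitrarily close to one. Take $w'=g^2/p$. Part (i) follows from (3.4.9) and (3.3.1).

For (ii), take $w'=w$ in (3.4.9). This gives $K_n=O(\lambda_n^{-1/2})$. Next, $I(\Theta;X^n)=h(w)+K_n+E\log\gamma_n(\Theta)$. By (3.4.3) and (3.4.4),
$$I(\Theta;X^n)+\lambda_nl_n=K_n+h(w)+\frac d2\log\frac{\lambda_n}{2\pi}+\frac12E\log\det V(\Theta)+O(\lambda_n^{-1/2}).\tag{3.4.10}$$

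The constant in this error term depends only on $L$ and $B$. So (3.4.10) also holds for the one-stage MIL with multiplier $\lambda_n$, with its own nonnegative term in place of $K_n$. For that MIL the left side is at most $R(l_n)+\lambda_nl_n$. Subtracting the two expansions gives
$$I(\Theta;X^n)-R(l_n)\le K_n+O(\lambda_n^{-1/2}).$$

Finally, $K_n\to0$ implies that $\lambda_n|\Theta-X_n|_{X_n}^2$ converges in law to $\chi_d^2$. It is bounded in $L^2$ by (3.4.4). Hence $\lambda_nl_n\to d/2$, and (3.4.10) gives (3.4.1). □

**Comment:** Suppose $L$ is the relative entropy between two members of a regular parametric family, and that (S) holds. Then $V$ is the Fisher information of the family. With $\lambda_n=n$, the covariance of $\gamma_n$ is the usual asymptotic posterior covariance. Formula (3.4.1) becomes the expansion of Clarke and Barron (1994) for $n$ independent observations from the family. The procedure recovers both from the loss alone.

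# 4 Application to Greedy Source Coding

A code is usually designed by prescribing distortions. Assume (Q), and let
$$l_0=\tfrac12E|\Theta-E\Theta|^2>l_1>l_2>\cdots>0.$$
A *greedy design* chooses each $X_n$ to minimize $I(\Theta;X_n\mid X^{n-1})$ subject to $EL(X_n,\Theta)\le l_n$. For a memoryless source with law $w$ and any finite number of stages, the cumulative rates $I(\Theta;X^n)$ are asymptotically achievable at these distortions (Rimoldi, 1994; Effros, 1999).

**Corollary 4.1.** *Under (Q), greedy designs exist, and each has rate loss below $0.61$ bit per dimension at every stage. If $h(w)$ is finite and $l_n\to0$, the rate loss tends to zero.*

**Proof:** We show by induction that a greedy design is a sequential MIL with risks $l_n$. Put $X_0=E\Theta$. Let $\rho(l)$ be the least value of $I(\Theta;X\mid X^{n-1})$ subject to $EL(X,\Theta)\le l$. For $l>0$ this minimum is finite and is attained, as in Section 1.2. The function $\rho$ is convex.

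Since $X_{n-1}$ is the posterior mean, $\rho(l_{n-1})=0<\rho(l_n)$. So $\rho$ has a negative subgradient $-\lambda_n$ at $l_n$. A greedy choice therefore minimizes (1.2.1) and has risk exactly $l_n$.

For $n\ge2$ we have
$$\lambda_{n-1}(l_{n-1}-l_n)\le I(\Theta;X_n\mid X^{n-1})\le\lambda_n(l_{n-1}-l_n).$$
The first inequality follows from the Donsker–Varadhan inequality and (2.2.3) at stage $n-1$. The second follows by comparison with the choice $X_n=X_{n-1}$. Thus $\lambda_n\ge\lambda_{n-1}$, and Theorem 3.2.1 applies.

If $h(w)$ is finite, then (3.3.4) and $K_n\le K_1$ keep $\lambda_nl_n$ away from zero. So $l_n\to0$ forces $\lambda_n\to\infty$, and Theorem 3.3.1 applies. □

# 5 Discussion and Further Research

Every likelihood in the sequential MIL is built from the prior. Under the hypotheses of Theorem 3.3.1 or 3.4.1, the prior nevertheless disappears from the limiting form of the posterior. That form is determined by the last datum, the last multiplier and the curvature of the loss.

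All probabilities here refer to the joint law that the procedure defines. We have not studied data from some other mechanism, or multipliers chosen from the data. We do not claim that the constant $0.42$ is best possible.

Absolute error is not covered by (S). The natural candidate for the limiting posterior there is a Laplace law, and proving this would need a different argument.

# References

[1] Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* 14, 336–342.

[2] Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory* 18, 460–473.

[3] Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1–28.

[4] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

[5] Chow, J. and Berger, T. (1997). Failure of successive refinement for symmetric Gaussian mixtures. *IEEE Trans. Inform. Theory* 43, 350–352.

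[6] Clarke, B. S. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* 41, 37–60.

[7] Csiszár, I. (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.* 9, 57–71.

[8] Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* 37, 1501–1518.

[9] Effros, M. (1999). Distortion-rate bounds for fixed- and variable-rate multiresolution source codes. *IEEE Trans. Inform. Theory* 45, 1887–1910.

[10] Equitz, W. H. R. and Cover, T. M. (1991). Successive refinement of information. *IEEE Trans. Inform. Theory* 37, 269–275.

[11] Feng, H. and Effros, M. (2003). Improved bounds for the rate loss of multiresolution source codes. *IEEE Trans. Inform. Theory* 49, 809–821.

[12] Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

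[13] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 1261–1282.

[14] Koch, T. (2016). The Shannon lower bound is asymptotically tight. *IEEE Trans. Inform. Theory* 62, 6155–6161.

[15] Lastras, L. and Berger, T. (2001). All sources are nearly successively refinable. *IEEE Trans. Inform. Theory* 47, 918–926.

[16] Linder, T. and Zamir, R. (1994). On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inform. Theory* 40, 2026–2031.

[17] Linder, T. and Zamir, R. (1999). High-resolution source coding for non-difference distortion measures: the rate-distortion function. *IEEE Trans. Inform. Theory* 45, 533–547.

[18] Østergaard, J., Erez, U. and Zamir, R. (2020). Incremental refinements and multiple descriptions with feedback. arXiv:2011.02747.

[19] Rimoldi, B. (1994). Successive refinement of information: characterization of the achievable rates. *IEEE Trans. Inform. Theory* 40, 253–259.

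[20] Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory* 40, 1939–1952.

[21] Yuan, A. (1997). *A Minimally Informative Likelihood Approach to Bayesian Inference and Decision Analysis.* Ph.D. thesis, University of British Columbia.

[22] Zamir, R. (1996). The rate loss in the Wyner–Ziv problem. *IEEE Trans. Inform. Theory* 42, 2073–2084.
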